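# On Learning Ising Models When the Adversary Reads Ahead

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Sparsitron algorithm learns an Ising model in one pass over $O(\log n)$ samples. Lindgren et al. [2018] state that this many samples still suffice when an adversary inspects the dataset and replaces a small fraction of it. We ask whether it matters that this adversary sees samples that the algorithm has not yet read. We show that it does, and we determine the cost. With its usual step size, Sparsitron has sample complexity $\Theta(\log^3 n)$, and the lower bound holds for an Ising model with one edge. For learning sparse logistic models to risk $\varepsilon$, the sample complexity is $\log^3 n/\varepsilon^2$ with the usual step size and $\log^2 n/\varepsilon^2$ with the best one, up to powers of $\log(1/\varepsilon)$. Resampling the corrupted data restores the logarithmic bound.

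## 1 Introduction

The Sparsitron algorithm of Klivans and Meka [2017] finds the neighbors of a vertex in an Ising model by running Hedge once through the samples. Its analysis has two steps. A regret bound controls the loss on the observed sequence, and a martingale argument converts this into a bound on the risk.

Lindgren et al. [2018] proved that the regret bound survives adversarial corruption. They concluded that Sparsitron needs no more samples under corruption than without it. However, the proof of their Theorem 7 treats the clean sample at time $t$ as independent of the earlier corrupted samples. This is valid if the adversary acts on each sample as it arrives. Their adversary sees the whole dataset first, so its early corruptions can carry information about later clean samples.

In this work, we ask whether that information can hurt. It can. Among $n$ irrelevant spins, some imitate the true neighbor by chance for about $\log n$ consecutive samples. An adversary who knows which ones they are can hand the algorithm a new imitator for each stretch of the data. The algorithm then predicts the training samples well and has small regret, yet it never finds the true neighbor.

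We prove matching lower and upper bounds for this effect. With $T$ samples, step size $\gamma$ and corruption rate $\eta$, the martingale argument gives risk $O(\eta+\frac{\ln n}{\gamma T}+\gamma)$. We show that reading ahead turns the last term into $\gamma\ln n$, up to powers of the logarithm of this term. When $\eta$ is a small constant multiple of $\varepsilon$, the number of samples needed for risk $\varepsilon$ is as follows. Here $\tilde\Theta$ hides only powers of $\log(1/\varepsilon)$.

| Adversary | Algorithm | Samples |
|---|---|---|
| cannot read ahead | usual step size (earlier work) | $O(\log n/\varepsilon^2)$ |
| reads ahead | usual step size | $\tilde\Theta(\log^3 n/\varepsilon^2)$ |
| reads ahead | best step size | $\tilde\Theta(\log^2 n/\varepsilon^2)$ |
| reads ahead | usual step size, resampled data | $O(\log n/\varepsilon^2)$ |

Our lower bounds concern the algorithm and not the learning problem. By the last row, the achievability theorems of Lindgren et al. remain true as existence statements, although the algorithm they analyze does not have the stated guarantee.

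### 1.1 Related Work

**Ising Models** Wu et al. [2019] analyze logistic regression for Ising models by uniform convergence, and our resampling result uses the same tool. Prasad et al. [2020] study statistical rates under Huber contamination. Diakonikolas et al. [2021] give an efficient robust learner under Dobrushin's condition. We know of no analysis of Sparsitron against an adversary who reads ahead other than that of Lindgren et al.

**Adaptive Adversaries** Canonne et al. [2023] and Lechner et al. [2025] separate adaptive from oblivious contamination in testing and in distribution learning. Blanc et al. [2022] and Blanc and Valiant [2024] remove the advantage of adaptivity by subsampling. The overhead in their general reduction is polynomial in the bit length of a sample, which here is $n$. Larsen et al. [2026] show that some optimal classifiers fail under adaptive insertions while empirical risk minimization survives.

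**Online Learning** Amir et al. [2020] analyze Hedge on stochastic losses that are corrupted round by round. Wang and Chaudhuri [2018] design poisoning attacks on online gradient descent. Neither work determines the sample cost of reading ahead.

## 2 Problem Setup

Let $\sigma(a)=1/(1+e^{-a})$. A *logistic model of radius* $\lambda\ge1$ is a distribution on $\{-1,1\}^n\times\{0,1\}$ with $\mathrm E[y\mid x]=\sigma(w^*\cdot x)$ and $\|w^*\|_1\le\lambda$. The *risk* of a vector $w$ is
$$R(w)=\mathrm E\big[(\sigma(w\cdot x)-\sigma(w^*\cdot x))^2\big].$$

An Ising model on spins $x_0,\dots,x_n$ has $\mathrm P(x)\propto\exp(\sum_{i<j}A_{ij}x_ix_j+\sum_i\theta_ix_i)$. Its width is $\max_i(\sum_j|A_{ij}|+|\theta_i|)$. If the width is at most $\lambda/2$, then $y=1(x_0=1)$ follows a logistic model of radius $\lambda$ with $w^*_j=2A_{0j}$. An external field is represented by a constant feature.

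**Definition** ($\eta$-corrupted sequence)**.** We draw $T$ training samples $(x^t,y^t)$ and $T$ holdout samples independently. An adversary sees all of them and replaces at most an $\eta$-fraction, keeping the order. We write $(\tilde x^t,\tilde y^t)$ for the resulting training samples.

**Definition** (Sparsitron)**.** Given a step size $\gamma\in(0,1/2]$, let $\kappa=-\frac12\ln(1-\gamma)\in[\gamma/2,\gamma]$. Start from $h^1=0$, and for $t=1,\dots,T$ set
$$w_i^t=\lambda\,\frac{2\sinh(\kappa h_i^t)}{Z^t},\qquad Z^t=1+\sum_j2\cosh(\kappa h_j^t),\qquad h^{t+1}=h^t+\big(\tilde y^t-\sigma(w^t\cdot\tilde x^t)\big)\tilde x^t .$$
Return the iterate $w^t$ with the smallest squared error on the holdout samples.

This is Algorithm 1 of Lindgren et al., run as in their proof on the features $u=(x,-x,0)$. We call $h_i^t$ the *height* of coordinate $i$. The *usual step size* is $\gamma=\sqrt{\ln n/T}$.

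The sample complexity is the least $T_0$ such that the algorithm succeeds for all $T\ge T_0$. The letters $c,C$ denote positive absolute constants, and $o(1)$ refers to $n\to\infty$.

## 3 Inachievability Results

Both of our attacks use two lemmas. In these lemmas $\lambda=1$, $x$ is uniform, $w^*$ is a multiple of $e_1$, and $T$ and $M$ are at most polylogarithmic in $n$.

The first lemma says that an adversary who reads ahead can act as though it had biased a few coordinates of the clean data. For $a\in[M]$ and $t\in[T]$, let $\beta_a^t\in[-1,1]$ be a function of $(x_1^t,y^t)$. Fix $M$ disjoint pools of $q=\lfloor(n-1)/M\rfloor$ coordinates from $\{2,\dots,n\}$. The *planted law* is generated as follows.

1. Choose a *decoy* $j_a$ uniformly from each pool $a$.
2. Draw the pairs $(x_1^t,y^t)$ from the model.
3. Draw all other entries independently. The entry $x^t_{j_a}$ has mean $\beta_a^t$, and the rest have mean zero.

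**Lemma 1.** *Suppose that $\sum_t(\beta_a^t)^2\le\frac12\ln n$ always holds, for every $a$. Given the clean training samples, an adversary can choose decoys so that the joint law of samples and decoys is within total variation distance $o(1)$ of the planted law.*

The proof is the standard second moment argument for mixtures (see Ingster and Suslina [2003]), used as in the planting technique of Achlioptas and Coja-Oghlan [2008].

*Proof.* Condition on all $(x_1^t,y^t)$. The likelihood ratio between the planted and clean laws of the entries in pool $a$ is
$$\frac1q\sum_{j\in\text{pool }a}\ \prod_t(1+\beta_a^tx_j^t).$$
Under the clean law this is an average of $q$ independent variables with mean 1 and second moment $\prod_t(1+(\beta_a^t)^2)\le\sqrt n$. Hence the two laws of the samples are within distance $M(\sqrt n/q)^{1/2}=o(1)$.

The adversary draws the decoys from their planted conditional law given the samples, and arbitrarily where this is undefined. This does not increase the distance. □

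We may therefore work under the planted law and condition on the decoys. Our adversaries corrupt a fixed set of rounds, and each corruption is a *push*. Given targets $\tau_j$ determined by the decoys and the past, a push sets $\tilde y=1$, and sets $\tilde x_j=1$ if $h_j<\tau_j$ and $\tilde x_j=-1$ otherwise.

Every coordinate that is not a decoy always has target 0. We call these coordinates, other than coordinate 1, the *bulk*. In a clean round, the *drift* of $h_j$ is the conditional mean of its increment given the past. The *fluctuation* is the increment minus the drift.

**Lemma 2.** *Under the planted law, the following hold.*

*(a) Let $e$ be either $(h_j-\tau_j)_+$ or $(\tau_j-h_j)_+$. After a push, this quantity is at most $\max\{e-\frac14,1\}$.*

*(b) Suppose that $j\ne1$ and that, in a clean round, $x_j^t$ has mean $\beta(2y^t-1)$ for a fixed number $\beta$. Then the drift of $h_j$ is $a\beta-a'w_j^t$ for some $a\in[\frac14,\frac34]$ and $a'\in[0,\frac14]$.*

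*(c) Let $B,\rho=\Theta(\ln n)$. With probability $1-o(1)$, both of the following hold. The fluctuations of coordinate 1, and of each decoy, sum to at most $\rho$ in absolute value over every interval with at most $10B$ clean rounds. Every bulk coordinate satisfies $|h_j^t|\le5\sqrt{T\ln n}$ at all times.*

*Proof.* Since $\|w^t\|_1\le1$, every increment has absolute value in $[\sigma(-1),\sigma(1)]\subset[\frac14,\frac34]$. This gives (a).

For (b), let $\chi=(2y^t-1)x_j^t$, and condition also on the rest of round $t$. The increment is $\chi\,\sigma(-A-w_j^t\chi)$ for a fixed $A$ with $|A|+|w_j^t|\le1$. As a function of $\chi\in\{-1,1\}$, the second factor equals $a-a'w_j^t\chi$, with $a$ and $a'$ in the stated ranges. Now take expectations.

For (c), the Azuma–Hoeffding inequality bounds the probability that $m$ successive fluctuations have absolute sum above $r$ by $2e^{-r^2/2m}$. For $r=\rho$ and $m\le10B$ this is $n^{-\Omega(1)}$, and there are only polylogarithmically many events to consider.

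Similarly, with probability $1-o(1)$, the fluctuations of every coordinate sum to at most $4\sqrt{T\ln n}$ in absolute value over every interval. While a bulk height is positive, pushes decrease it and its drift is nonpositive by (b). Starting from the last time it was nonpositive, we get $h_j^t\le1+4\sqrt{T\ln n}$. Negative heights are handled in the same way. □

We first show that the adversary can hide the only edge of an Ising model from every iterate. Neither a clean holdout set nor averaging the iterates can then recover it.

**Theorem 3.** *Consider the Ising model with no external field and the single edge $A_{01}=1/2$. Run Sparsitron for $x_0$ with $\lambda=1$, so that $w^*=e_1$. Fix $\eta\in(0,1/2]$, and suppose that $T\le\ln^4n$ and*
$$\gamma\ln n\ge\frac{C\ln(1/\eta)}{\eta},\qquad \eta T\ge C\Big(\frac{\ln n}{\gamma}+\sqrt{T\ln n}\Big).$$
*Then there is an adversary that corrupts at most $\eta T$ samples and ensures, with probability $1-o(1)$, that $|w_1^t|\le n^{-1/2}$ for all $t$.*

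*For the usual step size, this applies whenever $C'\eta^{-2}\ln n\le T\le c\,\eta^2\ln^3n/\ln^2(1/\eta)$.*

Since $\sigma'(1)^2\ge1/26$, for uniform $x$ and $\lambda=1$ we have
$$R(w)\ge\|w-w^*\|_2^2/26. \tag{1}$$
So in Theorem 3 every iterate has risk at least $1/26-o(1)$, where the martingale argument would give $O(\eta)$.

*Proof.* Let $\vartheta=c\eta$ for a small constant $c$, and set
$$B=\lfloor\tfrac12\ln n\rfloor,\quad\rho=\vartheta B,\quad K=\lceil T/B\rceil,\quad H=\frac{2\ln n}{\kappa}+5\sqrt{T\ln n}+8\rho K .$$
The hypotheses give $\kappa\rho\ge\ln(1/\vartheta)$ and $B\le T$.

The sequence opens with $\lceil4H\rceil$ pushes. It continues until time $T$ with *epochs* of $B$ clean rounds, separated by *gaps* of $\lceil44\rho\rceil$ pushes. The number of pushes is $O(\ln n/\gamma+\sqrt{T\ln n}+\vartheta T)$, which is at most $\eta T$.

There are $K$ decoys. Decoy $g$ has $\beta_g^t=x_1^t$ during epoch $g$, so it copies the true neighbor there. At other times $\beta_g^t=0$. Lemma 1 applies, and we assume the event of Lemma 2(c). In the pushes just before epoch $k$, decoy $g$ has target $H-8\rho|g-k|$.

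We claim that coordinate 1 and all decoys start each epoch within 1 of their targets, and stay within $3\rho$ of them through the end of the epoch. The opening pushes establish the starting condition for the first epoch. The targets move by at most $8\rho$ between epochs, so by Lemma 2(a) each gap restores it.

Suppose that the claim holds up to a round $t$ of epoch $k$, and let $j$ be decoy $k$. Then $Z^t\ge e^{\kappa h_j^t}\ge e^{\kappa(H-3\rho)}$. Decoy $g\ne k$ has height between 0 and $H-3\rho-2\rho|g-k|$. All remaining heights are at most $5\sqrt{T\ln n}$ in absolute value. Therefore
$$1-w_j^t\le\frac{3+2\sum_{i\ne j}e^{\kappa|h_i^t|}}{Z^t}\le8e^{-2\kappa\rho}+\frac5n\le\vartheta .$$

In particular $\sum_{i\ne j}|w_i^t|\le\vartheta$. By Lemma 2(b), the other decoys have drift at most $\vartheta/4$ in absolute value. Since $x_j^t=x_1^t$, we also have $|w^t\cdot x^t-x_1^t|\le2\vartheta$. Coordinates 1 and $j$ share the drift
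$$\mathrm E\big[(\sigma(x_1^t)-\sigma(w^t\cdot x^t))\,x_1^t\mid\text{past}\big],$$
which is at most $\vartheta/2$ in absolute value. So after round $t$, each of these heights is within $1+\vartheta B+\rho\le3\rho$ of its target. This proves the claim.

Thus $|h_1^t|\le3\rho$ at all times, and $|w_1^t|\le e^{3\kappa\rho}/(2n)\le n^{-1/2}$. □

If a constant feature is included, it can be treated exactly like coordinate 1 in this proof.

In the attack above, the adversary pays for each change of decoy. A finer attack chooses decoys that the clean samples themselves raise and then lower. It gives the right dependence on $\varepsilon$ and covers every step size.

**Theorem 4.** *For every $\theta\in(0,1]$ there is a constant $C_\theta$ with the following property. Fix $\varepsilon\in(0,10^{-4}]$ and $\eta=\theta\varepsilon$. Let $n$ be large and $T\le\ln^4n$. Unless*
$$\frac{\ln n}{6000\,\varepsilon T}<\gamma<\frac{C_\theta\,\varepsilon}{\ln n},$$
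*there are a logistic model of radius 1 and an adversary corrupting at most $\eta T$ samples such that, with probability at least $0.9$, every iterate has risk greater than $\varepsilon$.*

*In particular, risk $\varepsilon$ requires $T=\Omega_\theta(\ln^2n/\varepsilon^2)$ for every step size, and $T=\Omega_\theta(\ln^3n/\varepsilon^2)$ for the usual one.*

The proof is in Section 5 of the Appendix. Its models have repeated features, so they are not Ising models of bounded width.

## 4 Achievable Results

We now show that these attacks are essentially the worst possible.

**Theorem 5.** *Consider any logistic model of radius $\lambda$. Let $n\ge2$, $\delta\le1/2$ and $L=\ln(nT/\delta)$, and suppose that $\gamma L\le1/2$. With probability $1-\delta$ over the clean samples, for every $\eta$-corruption of them, the output $w$ of Sparsitron satisfies*
$$R(w)\le e^{C\lambda}\Big(\eta+\frac{\ln n}{\gamma T}+\gamma L\ln^2\frac1{\gamma L}\Big).$$

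To pass from risk to structure we use the following result.

**Lemma 6** (Klivans and Meka [2017]; see Lemma 5 of Lindgren et al. [2018])**.** *Consider the logistic model of a vertex in an Ising model of width at most $\lambda/2$, where $\lambda\ge1$. If $\alpha<1$ and $R(w)\le\alpha^2e^{-C\lambda}$, then $|w_j-w_j^*|\le\alpha$ for every spin $j$.*

**Corollary 7.** *Fix $\lambda$ and $\varepsilon,\alpha\in(0,1/2]$. Each of the following holds with probability $1-o(1)$.*

*(a) If $\lambda=1$, $\eta\le c\varepsilon$ and $T\le n$, then Sparsitron has risk at most $\varepsilon$ whenever*
$$\frac{C\ln n}{\varepsilon T}\le\gamma\le\frac{c\,\varepsilon}{\ln n\,\ln^2(1/\varepsilon)} .$$

*(b) Consider an Ising model of width at most $\lambda/2$ whose edge weights are at least $\alpha$ in absolute value, and let $\eta\le\alpha^2e^{-C\lambda}$. Sparsitron recovers the graph with the usual step size if $T\ge C_{\alpha,\lambda}\ln^3n$, and with $\gamma=T^{-1/2}$ if $T\ge C_{\alpha,\lambda}\ln^2n$.*

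*Proof.* Apply Theorem 5 with $\delta=n^{-2}$. For (b), take a union bound over the vertices, apply Lemma 6 with $\alpha/2$, and keep the coordinates with $|w_j|\ge\alpha$. □

Part (a) matches the window of step sizes in Theorem 4 up to constants and the factor $\ln^2(1/\varepsilon)$. Part (b) and Theorem 3 show that structure learning with the usual step size has sample complexity $\Theta(\log^3n)$. We do not know whether the logarithms of $1/\varepsilon$ are necessary, and we have not determined the rate when $\eta/\varepsilon\to0$.

A learner that can store the data can avoid the extra cost.

**Theorem 8.** *Suppose that, after the corruption, each of the $T$ rounds uses a training sample drawn uniformly with replacement. With the usual step size, and with probability $1-\delta$, the output satisfies*
$$R(w)\le C\lambda\Big(\eta+\sqrt{\ln(n/\delta)/T}\Big).$$

Theorems 5 and 8 are proved in Section 6 of the Appendix.

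### 4.1 Movement of the Hedge Algorithm

Write $u=(x,-x,0)$. Then $w^t\cdot x=\lambda\,p^t\cdot u$, where $p^1$ is uniform on $2n+1$ experts and
$$p_i^{t+1}\propto p_i^t\,e^{-\kappa\tilde\ell_i^t},\qquad\tilde\ell^t=\big(\sigma(\lambda p^t\cdot\tilde u^t)-\tilde y^t\big)\tilde u^t\in[-1,1]^{2n+1}.$$
The regret bound for Hedge [Freund and Schapire, 1997; Cesa-Bianchi and Lugosi, 2006, Theorem 2.2] says that, for every distribution $p^*$,
$$\sum_t(p^t-p^*)\cdot\tilde\ell^t\le\frac{\ln(2n+1)}\kappa+\frac{\kappa T}2. \tag{2}$$

In place of the martingale argument, we use a bound on how far Hedge moves.

**Lemma 9.** *For all $r<s$,*
$$\|p^s-p^r\|_1^2\le-\kappa\,(p^s-p^r)\cdot\sum_{t=r}^{s-1}\tilde\ell^t.$$

*Proof.* The right side equals $(p^s-p^r)\cdot(\ln p^s-\ln p^r)=\mathrm{KL}(p^s\|p^r)+\mathrm{KL}(p^r\|p^s)$. Apply Pinsker's inequality to both terms. □

The iterates can fit the noise in many different stretches of the data only by moving. By Lemma 9, movement must be driven by noise, by corruption, or by the risk itself. Applying this at every time scale will bound the risk in terms of its own square root.

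# Appendix

## 5 Proof of Theorem 4

Split the $n$ features into $N$ classes, each of size $r$ or $r+1$, where $r=\lfloor n/N\rfloor$. Features in one class are equal, and different classes are independent and uniform. The vector $w^*$ puts weight $1/2$ on class 1.

Features in one class always have the same height, so we treat a class as one coordinate. Its total weight is
$$w_i=\frac{2\nu_i\sinh(\kappa h_i)}{Z},\qquad Z=\nu_0+\sum_{j=1}^N2\nu_j\cosh(\kappa h_j),$$
where $\nu_0=1/r\le1$ and $\nu_1,\dots,\nu_N\in[1,2]$. The only properties of the weights used in Lemma 2 are that $\|w\|_1\le1$ and that $w_j$ has the sign of $h_j$. Hence Lemmas 1 and 2 and inequality (1) hold with $N$ in place of $n$.

**Lemma 10.** *Fix $b\in(0,1/2]$ and $\vartheta\in(0,1/100]$. Suppose that $T\le\ln^5N$ and $\gamma\ln N\ge2560\,b\ln(1/\vartheta)$. There is an adversary that corrupts at most*
$$C\Big(\frac{\ln N}\gamma+\sqrt{T\ln N}+\frac{\ln N}{b^2}+\vartheta bT\Big) \tag{3}$$
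*samples and ensures, with probability $1-o(1)$ as $N\to\infty$, that every iterate has risk greater than $b/5000$.*

*Proof.* Set
$$d=\lceil2/b\rceil,\quad B=\Big\lfloor\frac{\ln N}{20b^2}\Big\rfloor,\quad\Delta=bB,\quad\rho=\vartheta\Delta,\quad K=\lceil T/B\rceil,$$
$$H=\frac{2\ln N}\kappa+5\sqrt{T\ln N}+\rho K+12B,\qquad\tau_{g,k}=H-\rho|g-k| .$$
For large $N$ we have $\rho\ge10$ and $\kappa\Delta\ge32\ln(1/\vartheta)$.

**The attack.** The sequence opens with $\lceil4(H+\Delta)\rceil$ pushes. It continues until time $T$ with epochs of $B$ clean rounds, each followed by a gap of $\lceil12\rho\rceil$ pushes. The number of pushes is bounded by (3). *Period $k$* consists of epoch $k$ and the gap after it.

There are $K+1$ groups of $d$ decoys each. A decoy in group $g$ has mean

- $b(2y^t-1)$ in epochs $g-1$ and $g$, when we say that it *rises*;
- $-b(2y^t-1)$ in epochs $g+1,\dots,g+8$, when we say that it *falls*;
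- zero at all other times.

The group is *active* when it rises or falls, and *idle* in other epochs. Since $10Bb^2\le\frac12\ln N$, Lemma 1 applies. We assume the event of Lemma 2(c).

In the opening, group 1 has target $H+\Delta/8$ and group $g\ge2$ has target $\tau_{g,1}$. In the gap after epoch $k$, a decoy that is active in both epochs $k$ and $k+1$ is *held*. Its target is its own height at the start of the gap, so it stays within 1 of that height. Every other decoy has target $\tau_{g,k+1}$, where $g$ is its group.

**The invariant.** We prove the following statement by induction on $k$.

$(I_k)$ At the start of epoch $k$, each decoy in a group $g\ge k+1$ is within 1 of $\tau_{g,k}$. Each decoy in a group $g\le k-9$ has height in $[\tau_{g,k}-10B,\ \tau_{g,k}+1]$.

The opening establishes $(I_1)$. Assume $(I_1),\dots,(I_k)$.

*Decoy heights are positive in periods $1,\dots,k$.* A decoy becomes active at height at least $H-\rho-1$. It then passes through at most $10B$ clean rounds and nine holds, so it stays above $H-8B$ while active. An idle decoy stays above $H-\rho K-11B>0$. Pushes toward a target $\tau_{g,k'}>1$ preserve positivity.

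*Group $k$ is high in period $k$.* By Lemma 2(b), the mean height of a rising group has drift at least $b/4-\|w^t\|_1/(4d)\ge b/8$. For $k\ge2$, group $k$ starts epoch $k-1$ at height at least $H-\rho-1$, and its mean collects drift at least $\Delta/8$ in that epoch. Through the end of period $k$, it loses at most $\rho$ to fluctuations and 2 to holds. So its mean height is at least $H+\Delta/8-3\rho$ throughout period $k$. The same bound holds for $k=1$ by the choice of opening target. By Jensen's inequality,
$$Z^t\ge d\,e^{\kappa(H+\Delta/8-3\rho)}\quad\text{throughout period }k. \tag{4}$$

*Idle decoys are light.* Let $j$ belong to a group $g$ that is idle in epoch $k$. Its drift is nonpositive, so its height is at most $\tau_{g,k}+\rho+1$ during the epoch. By Lemma 2(a), the same bound holds during the following gap. Using (4) and $\Delta/8-5\rho\ge\Delta/16$, we obtain
$$0\le w_j^t\le\frac2d\,e^{-\kappa\Delta/16}\,e^{-\kappa\rho|g-k|}\le\frac{2\vartheta^2}d\,e^{-\kappa\rho|g-k|}. \tag{5}$$

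*The invariant is restored.* By (5), the total drift of an idle decoy in epoch $k$ lies between $-Bb\vartheta^2/4\ge-\rho$ and 0. Its height therefore moves by at most $2\rho$, and its target moves by $\rho$. By Lemma 2(a), the gap makes up this $3\rho$. This proves $(I_{k+1})$ for $g\ge k+2$ and for $g\le k-9$.

It remains to consider $g=k-8$. A decoy in this group became active at height at most $H+\Delta/8+1$. Its drift was at most $3b/4$ per round while it rose and at most $-b/4$ while it fell. At the end of epoch $k$ its height is at most
$$H+\tfrac18\Delta+1+\tfrac32\Delta-2\Delta+\rho+9\ \le\ H-9\rho=\tau_{g,k+1}.$$
Its height is also at least $H-8B$. The gap keeps it in the required interval, and $(I_{k+1})$ follows.

**The risk.** During the opening, $|h_1^t|\le1$ and so $|w_1^t|\le1/N$. By (1), the risk is at least $0.4^2/26>b/5000$.

In any period, (5) bounds the total weight of the idle decoys by $4\vartheta^2/(\kappa\rho)=4\vartheta/(\kappa\Delta)\le1/25$. By (4), $Z^t\ge N^2e^{5\kappa\sqrt{T\ln N}}$. So the bulk has total absolute weight at most $2/N$, and
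$$\|w^t\|_1\ge1-\frac{1+4N}{Z^t}\ge1-\frac5N.$$
Hence coordinate 1 and the active decoys together have absolute weight at least $0.9$. There are at most $10d+1\le26/b$ such coordinates. Since $\|w^*\|_1=1/2$, the vector $w^t-w^*$ has $\ell_1$ norm at least $0.4$ on them. By Cauchy–Schwarz and (1),
$$R(w^t)\ge\frac{0.16\,b}{26^2}>\frac b{5000}.\qquad\square$$

*Proof of Theorem 4.* **Small step sizes.** Suppose that $\gamma\varepsilon T\le\ln n/6000$. No corruption is needed in this case. Let $x_1$ be uniform, let $x_2=\dots=x_n$ equal $x_1$ flipped with probability $q=100\varepsilon$, and let $w^*=e_1/2$.

The difference $h_1-h_2$ changes only in rounds where $x_1\ne x_2$, and then by at most $3/2$. By Markov's inequality, with probability at least $0.95$ there are at most $20qT$ such rounds. In that case $\kappa|h_1^t-h_2^t|\le\frac12\ln n$ for all $t$, so $|w_1^t|\le\sqrt n/(n-1)\le0.1$. Therefore
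$$R(w^t)\ge\frac1{26}\min_a\mathrm E\big[((\tfrac12-w_1^t)x_1-ax_2)^2\big]\ge\frac{0.16\cdot4q(1-q)}{26}>\varepsilon .$$

**Large step sizes.** Suppose that $\gamma\varepsilon T>\ln n/6000$ and $\gamma\ge C_\theta\varepsilon/\ln n$. The first inequality implies $T\ge\ln n$. We apply Lemma 10 with $b=5000\varepsilon$, $\vartheta=c\theta$ and $N=\lfloor n^\zeta\rfloor$, for a constant $\zeta\in(0,c\theta]$ chosen below. For small $c$, the first and last terms of (3) each contribute at most $\eta T/4$.

If $T\ge\ln^{3/2}n$, take $\zeta=c\theta$. The two middle terms of (3) are then $o(T)$. The condition on $\gamma\ln N$ holds once $C_\theta$ is large enough in terms of $\theta$.

If $T<\ln^{3/2}n$, the two middle terms contribute at most $C(\sqrt\zeta+\zeta/b^2)T$. This is at most $\eta T/2$ for a small enough $\zeta=\zeta(\theta,\varepsilon)$. In this case $\gamma\ge(\ln n)^{-1/2}$, so $\gamma\ln N\to\infty$.

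In both cases Lemma 10 gives risk greater than $\varepsilon$ for every iterate, with at most $\eta T$ corruptions. □

## 6 Proof of Achievability

We use the standard uniform convergence bound for $\ell_1$ balls. It follows from the contraction lemma and the Rademacher bound for $\ell_1$-bounded linear classes [Shalev-Shwartz and Ben-David, 2014, Chapter 26].

**Lemma 11.** *Let $\phi(\cdot,y)$ be 1-Lipschitz for each $y$. With probability $1-\delta$ over $T$ independent samples, simultaneously for all $\|w\|_1\le\lambda$, the empirical mean of $\phi(w\cdot x,y)-\phi(0,y)$ is within $C\lambda\sqrt{\ln(2n/\delta)/T}$ of its expectation.*

This handles the holdout step, even though the iterates may depend on the holdout samples. The expected squared error of $w$ is $R(w)$ plus a constant, and corruption changes each empirical squared error by at most $2\eta$. So with probability $1-\delta/2$, the output $w$ satisfies
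$$R(w)\le\min_tR(w^t)+4\eta+C\lambda\sqrt{\ln(n/\delta)/T}. \tag{6}$$

*Proof of Theorem 5.* We write $\lesssim$ for inequality up to a factor $e^{O(\lambda)}$. Choose a distribution $p^*$ with $\lambda p^*\cdot u=w^*\cdot x$, and define
$$v^t=p^t-p^*,\qquad\xi^t=\sigma(w^*\cdot x^t)-y^t,\qquad V(v)=\mathrm E[(v\cdot u)^2].$$
Then $\|v^t\|_1\le2$ and $R(w^t)\le\lambda^2V(v^t)$.

By Hoeffding's inequality, with probability $1-\delta/2$, every interval $I\subseteq[T]$ and all $i,j$ satisfy
$$\Big|\sum_{t\in I}\xi^tu_i^t\Big|\le C\sqrt{|I|L},\qquad\Big|\sum_{t\in I}\big(u_i^tu_j^t-\mathrm E[u_iu_j]\big)\Big|\le C\sqrt{|I|L}. \tag{7}$$
This event involves only the clean samples. The rest of the proof is deterministic, so it covers every adversary.

For an interval $I$, let $k_I$ be the number of corrupted rounds in $I$, and let
$$S_I=\sum_{t\in I}\big(V(v^t)+(v^t\cdot u^t)^2\big).$$
Our goal is to bound $S=S_{[T]}$.

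**Step 1: regret.** Let $\ell^t$ be the loss vector of $p^t$ on the clean sample $(u^t,y^t)$. By the mean value theorem,
$$\ell^t=(\xi^t+\mu_t\,v^t\cdot u^t)\,u^t,\qquad \mu\le\mu_t\le\lambda/4,\qquad\mu:=\lambda\sigma'(\lambda)\ge e^{-\lambda}/4. \tag{8}$$
Define
$$\Psi_t(v)=\tfrac\mu2\big(V(v)-(v\cdot u^t)^2\big)-\xi^t\,v\cdot u^t.$$
By (8), $\frac\mu2S\le\sum_tv^t\cdot\ell^t+\sum_t\Psi_t(v^t)$. The vectors $\ell^t$ and $\tilde\ell^t$ differ in at most $2\eta T$ rounds, so (2) gives
$$\tfrac\mu2S\le C\Big(\frac{\ln n}\gamma+\gamma T+\eta T\Big)+\sum_t\Psi_t(v^t). \tag{9}$$

Write $\Psi_I=\sum_{t\in I}\Psi_t$. We have $\Psi_I(0)=0$, and (7) gives
$$|\Psi_I(v)-\Psi_I(v')|\lesssim\sqrt{|I|L}\,\|v-v'\|_1\qquad\text{whenever }\|v\|_1,\|v'\|_1\le2. \tag{10}$$

**Step 2: movement.** Let $D_I^2=|I|^{-2}\sum_{r,s\in I}\|p^s-p^r\|_1^2$. We claim that
$$D_I\le\gamma|I|\qquad\text{and}\qquad D_I^2\lesssim\gamma(k_I+S_I)+\gamma^2|I|L. \tag{11}$$

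Fix $r<s$ in $I$, and let $z=p^s-p^r$. Lemma 9 gives $\|z\|_1^2\le\kappa|I|\,\|z\|_1$, which proves the first bound.

For the second bound, replace $\tilde\ell^t$ by $\ell^t$ in Lemma 9, at a cost of at most $4\kappa k_I$. Then (8), (7) and the inequality $2|ab|\le a^2+b^2$ give
$$\|z\|_1^2\lesssim\gamma\Big(k_I+\sqrt{|I|L}\,\|z\|_1+\sum_{t\in I}(v^t\cdot u^t)^2+\sum_{t\in I}(z\cdot u^t)^2\Big).$$
Since $z=v^s-v^r$ and $\|z\|_1\le2$, (7) also gives
$$\sum_{t\in I}(z\cdot u^t)^2\le2|I|\big(V(v^r)+V(v^s)\big)+2C\sqrt{|I|L}\,\|z\|_1 .$$
We substitute this and solve the resulting quadratic inequality in $\|z\|_1$:
$$\|z\|_1^2\lesssim\gamma\Big(k_I+S_I+|I|\big(V(v^r)+V(v^s)\big)\Big)+\gamma^2|I|L .$$
Averaging over $r$ and $s$ proves (11).

**Step 3: chaining in time.** Let $\mathcal P_j$ partition $[T]$ into consecutive intervals of length $2^j$, the last of which may be shorter. Let $\bar v_I$ be the average of $v^t$ over $I$. Let $m$ be the least integer with $2^m\ge1/(\gamma^2L)$. Telescoping gives
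$$\sum_t\Psi_t(v^t)=\sum_{I\in\mathcal P_m}\Psi_I(\bar v_I)+\sum_{j=1}^mE_j,$$
where
$$E_j=\sum_{I\in\mathcal P_j}\ \sum_{I'\in\mathcal P_{j-1},\,I'\subseteq I}\big(\Psi_{I'}(\bar v_{I'})-\Psi_{I'}(\bar v_I)\big).$$

By (10) and Cauchy–Schwarz, the top level satisfies
$$\sum_{I\in\mathcal P_m}|\Psi_I(\bar v_I)|\lesssim\sqrt{TL\,(T2^{-m}+1)}\le\gamma LT+\sqrt{TL}\le2\gamma LT+\frac1\gamma .$$

For $I'\subseteq I$, convexity gives $\|\bar v_{I'}-\bar v_I\|_1^2\le(|I|/|I'|)\,D_I^2$. Each $I\in\mathcal P_j$ contains at most two intervals of $\mathcal P_{j-1}$. So (10) gives $|E_j|\lesssim\sum_{I\in\mathcal P_j}\sqrt{|I|L}\,D_I$. Using the two bounds in (11), the second with Cauchy–Schwarz, we obtain
$$|E_j|\lesssim\gamma T\sqrt{2^jL}\qquad\text{and}\qquad|E_j|\lesssim\sqrt{\gamma LT\,(S+\eta T)}+\gamma LT .$$

By the first bound, the levels with $2^j\le L$ contribute $\lesssim\gamma LT$ in total. Since $2^m<2/(\gamma^2L)$, there are $O(J)$ other levels, where $J=\ln(1/(\gamma L))\ge\ln2$. We use the second bound for these. Substituting into (9) gives
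$$S\lesssim\frac{\ln n}\gamma+\eta T+J\gamma LT+J\sqrt{\gamma LT\,(S+\eta T)} .$$
Solving this inequality for $S+\eta T$, we conclude that
$$S\lesssim\frac{\ln n}\gamma+\eta T+J^2\gamma LT .$$

Finally, $\min_tR(w^t)\le\lambda^2S/T$. The theorem follows from (6), because $\sqrt{L/T}\le\gamma L+1/(\gamma T)$. □

*Proof of Theorem 8.* Let $f(w;x,y)=\ln(1+e^{w\cdot x})-y\,w\cdot x$. This function is convex in $w$, with gradient $(\sigma(w\cdot x)-y)x$. It satisfies $|f(w;x,y)-f(w^*;x,y)|\le2\lambda$ whenever $\|w\|_1\le\lambda$.

By convexity and (2), the sum of $f(w^t;\cdot)-f(w^*;\cdot)$ over the resampled rounds is at most $C\lambda\sqrt{T\ln n}$.

Condition on the corrupted dataset, and let $\tilde F(w)$ be the mean of $f(w;\cdot)$ over its training half. The sample used in round $t$ is now independent of $w^t$. By the Azuma–Hoeffding inequality, with probability $1-\delta/4$,
$$\frac1T\sum_t\big(\tilde F(w^t)-\tilde F(w^*)\big)\le C\lambda\sqrt{\ln(n/\delta)/T}.$$

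Replacing the corrupted training samples by the clean ones changes each difference $\tilde F(w^t)-\tilde F(w^*)$ by at most $8\lambda\eta$. By Lemma 11, with probability $1-\delta/4$, passing from the clean empirical mean to the population mean $F$ costs a further $C\lambda\sqrt{\ln(n/\delta)/T}$.

The difference $F(w)-F(w^*)$ is the expected KL divergence between Bernoulli laws with means $\sigma(w^*\cdot x)$ and $\sigma(w\cdot x)$. By Pinsker's inequality it is at least $2R(w)$. This bounds $\min_tR(w^t)$, and (6) completes the proof. □
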